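# Root-exponential worst-case rates of deterministic projection methods for two polyhedra under a local angle condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two subspaces, the averaged alternating modified reflections (AAMR) method finds the nearest point of the intersection at a linear rate determined by the Friedrichs angle. We show that this guarantee has no uniform counterpart for two polyhedra. Suppose that the initial multiplier error is at most one, and that the faces of the two sets within distance $R\in[1,\infty[$ of the solution form Friedrichs angles of at least $\theta<\pi/2$. Put $\kappa=1/\sin\theta$. In high dimension, and for $\varepsilon$ below a fixed power of $1/(2\kappa)$, every deterministic method needs $\Omega(\kappa\log^2(1/\varepsilon)/\log(2\kappa))$ projections to guarantee accuracy $\varepsilon$. We also construct a method that needs only $O(\kappa\log^2(1/\varepsilon))$ projections in any dimension. For fixed $\theta$, the optimal dimension-free error after $k$ projections is therefore $e^{-\Theta(\sqrt k)}$. If the angle condition is imposed on all faces, both bounds remain valid among methods that form linear combinations with bounded coefficients.

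## 1 Introduction

The AAMR algorithm of Aragón Artacho and Campoy [1] solves best approximation problems by projecting onto each set separately. Given intersecting closed convex sets $A,B\subseteq\mathbb R^n$ and a point $z$, the problem is
$$\text{Find } p:=P_{A\cap B}(z),\tag{1}$$
and the iteration reads
$$x_{k+1}=(1-\alpha)x_k+\alpha(2\beta P_{B-z}-I)(2\beta P_{A-z}-I)(x_k).\tag{2}$$
For two subspaces with Friedrichs angle $\theta_F$, the same authors proved in [2] that optimal parameters yield every linear rate above $(1-\sin\theta_F)/(1+\sin\theta_F)$. This equals the rate of generalized alternating projections [11], which is a feasibility method. They closed by asking about rates for other convex sets.

Polyhedra are the natural next case, because the Friedrichs angle still makes sense face by face. For feasibility, the angle keeps its role. Nishihara, Jegelka and Jordan [17] showed that alternating projections converge from the first step with rate $\cos^2\theta$ if all pairs of faces have angle at least $\theta$. For best approximation, less is known. Dykstra's algorithm converges linearly for half-spaces [10], but it can stall for arbitrarily long on a line and a square [3]. This leaves open whether a better method has a linear rate that is uniform over all polyhedra with a given angle.

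The available lower bounds do not decide this question. Han et al. [12] determine the exact minimax residual for two affine subspaces, where a positive angle does give a linear rate. The sublinear bounds for proximal oracles in [7, 22] impose no angle condition. The closest upper bound that we know is due to Cole, Hertrich, Tao and Végh [8]. It concerns linear programming with gradient steps, and it is polynomial in the dimension and in a circuit imbalance measure, and cubic in $\log(1/\varepsilon)$.

We prove that no deterministic method has such a rate, uniformly in the dimension, when the angle condition holds on a ball of any fixed radius around the solution. The best possible rate is root-exponential, and we determine the number of projections needed for high accuracy up to a factor $O(\log(2/\sin\theta))$. When the angle condition holds for all faces, we obtain the same conclusions for linear methods with bounded coefficients. These include AAMR with any parameter schedule, Dykstra's algorithm, and their variants with anchoring, restarts or bounded inertia.

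Section 2 fixes the model and collects auxiliary results. Section 3 proves the lower bound, and Section 4 presents a method that nearly attains it. Section 5 compares best approximation with feasibility, and Section 6 states what remains open.

## 2 Preliminaries

We write $P_A$, $N_A$ and $d(\cdot,A)$ for the projector, the normal cone and the distance function of a closed convex set $A$. Faces are nonempty, and a polyhedron is a face of itself. Throughout,
$$\theta\in\,]0,\tfrac\pi2[\qquad\text{and}\qquad\kappa:=1/\sin\theta .$$

**Definition 2.1.** The *Friedrichs angle* $\theta_F(U,V)\in\,]0,\frac\pi2]$ of two subspaces is given by
$$\cos\theta_F(U,V)=\max\{\langle u,v\rangle: u\in U,\ v\in V,\ u,v\perp U\cap V,\ \|u\|,\|v\|\le1\}.$$
The angle between two faces is the Friedrichs angle of the subspaces parallel to their affine hulls.

**Fact 2.1.** One has $\theta_F(U^\perp,V^\perp)=\theta_F(U,V)$. Moreover, $\theta_F(U,V)\ge\theta$ if and only if
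$$d(u,U\cap V)\le\kappa\,d(u,V)\quad\text{for all }u\in U.\tag{3}$$

*Proof.* See [9] for the first assertion. The second holds because $\cos\theta_F(U,V)$ is the norm of $P_V$ on $U\cap(U\cap V)^\perp$. ∎

**Fact 2.2.** Let $A$ and $B$ be polyhedra.

1. $N_{A\cap B}=N_A+N_B$ on $A\cap B$.
2. On the relative interior of a face $\Phi$ of $A$, the normal cone has a constant value $N_\Phi$. It spans the orthogonal complement of the subspace parallel to $\Phi$.
3. The faces of $N_A(x)$ are the cones $N_\Phi$ with $x\in\Phi$.
4. $N_A(x')\subseteq N_A(x)$ for all $x'\in A$ close to $x\in A$.

*Proof.* See [14] and [18, Sections 19 and 23]. ∎

### 2.1 The problem class and the methods

A *multiplier* of (1) is a vector $y\in N_B(p)$ with $z-p-y\in N_A(p)$. For polyhedra, multipliers exist by Fact 2.2.

**Definition 2.2.** For $R\in[1,\infty]$, the class $\mathcal P(\theta,R)$ consists of the quadruples $(A,B,z,y^0)$, with $A$ and $B$ intersecting polyhedra, such that:

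- (a) $y^0$ is within distance $1$ of a multiplier;
- (b) a face of $A$ and a face of $B$ have angle at least $\theta$ whenever each is within distance $R$ of $p$.

Condition (a) normalizes the initial error. For $\beta=\frac12$, the fixed points of (2) are the negatives of the multipliers, so (a) says that $x_0=-y^0$ is within distance $1$ of a fixed point. Since $p=P_A(z-y)$ for every multiplier $y$, it also gives
$$\|P_A(z-y^0)-p\|\le1.\tag{4}$$

**Definition 2.3.** A *deterministic method with $k$ projections* receives $\theta$, $R$, $z$ and $y^0$. At each of $k$ steps it chooses a query point and one of the two sets, and is told the projection. It then outputs a point. All choices are arbitrary functions of the input and the earlier answers. The *error* is the distance from the output to $p$.

The method is *bounded linear* if the queries and the output are always linear combinations of $z$, $y^0$ and the earlier answers, with coefficients bounded independently of these vectors. The coefficients may be chosen adaptively, and their bound may depend on $k$, $n$ and $\theta$.

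### 2.2 An estimate for rational functions

The next lemma is a discrete form of the Bernstein–Walsh inequality for prescribed poles [21].

**Lemma 2.1.** Let $0<\mu\le\frac1{100}$, let $k,m\ge1$ be integers, and let $\mathcal U$ be the uniform grid of step $1/(16(k+1)^3)$ in $E:=[\mu,\mu+m^2]$, endpoints included. Let $h=S/Q$, where $S$ is a real polynomial of degree at most $k+1$ and $Q(u)=\prod_{l=1}^k(1+\sigma_lu)$ with $\sigma_l\in[0,2]$. Then, for $u_0\in[-4\mu,0]$,
$$\max_{\mathcal U}|h|\ge\frac{|h(u_0)|}4\exp\Big(-7\sqrt\mu\Big(\frac{k+1}m+\sum_{l=1}^k\sqrt{\sigma_l}\Big)\Big).$$

*Proof.* The function $\psi(u)=\sqrt{(\mu-u)/(\mu+m^2-u)}$ maps the complement of $E$ in the Riemann sphere conformally onto the right half-plane. Put $\sigma_{k+1}:=0$ and $\psi_l:=\psi(-1/\sigma_l)$, where $-1/0$ means $\infty$. Then
$$h\prod_{l=1}^{k+1}\frac{\psi_l-\psi}{\psi_l+\psi}$$
is holomorphic off $E$, including at $\infty$, and each factor of the product has modulus at most one. By the maximum principle,
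$$\max_E|h|\ge|h(u_0)|\prod_{l=1}^{k+1}\frac{|1-x_l|}{1+x_l},\qquad x_l:=\frac{\psi(u_0)}{\psi_l}.$$
Since $\psi(u_0)^2\le5\mu/m^2$ and $\psi_l^2\ge1/(1+m^2\sigma_l)$, we have $x_l\le\sqrt{5\mu(\sigma_l+m^{-2})}<\frac12$. Using $(1-x)/(1+x)\ge e^{-3x}$ on $[0,\frac12]$ and $3\sqrt5<7$, we obtain the asserted bound for $\max_E|h|$, without the factor $\frac14$.

To pass to the grid, take an interval $J\subseteq E$ of length $1/(4(k+1))$ that contains a maximizer of $|h|$. On $J$, the polynomial $Q$ varies by a factor of at most $(1+2|J|)^k<2$. Markov's inequality gives $\max_J|S'|\le8(k+1)^3\max_J|S|$, so $|S|\ge\frac12\max_J|S|$ at some point of $J\cap\mathcal U$. At that point, $|h|\ge\frac14\max_E|h|$. ∎

## 3 A lower bound on the convergence rate

Our main result is the following.

**Theorem 3.1.** There is an absolute constant $C\ge1$ with the following property. Let $\theta\in\,]0,\frac\pi2[$, $R\in[1,\infty[$, $k\ge1$ and $n\ge Ck^6$. For every deterministic method with $k$ projections in $\mathbb R^n$, there is an instance in $\mathcal P(\theta,R)$ on which its error is at least
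$$(2\kappa)^{-C}\exp\Big(-C\sqrt{\frac{k\log(2\kappa)}{\kappa}}\Big).\tag{5}$$
For bounded linear methods, the same holds with $R=\infty$.

The idea is to run the method on two paraboloids. Each projection then applies one resolvent, with a single scalar parameter, whereas the curvatures range over many scales. After the run, we replace the paraboloids by polyhedra that give the same answers. The angles between their faces are controlled by the principal axes of the paraboloids, whatever the curvatures.

We first reduce the theorem to a question about matrices. Let $F,G$ be symmetric positive semidefinite $N\times N$ matrices, and let $c\in\mathbb R^N$. Call a vector *$k$-reachable* if it lies in $\operatorname{span}\{c,x_1,\dots,x_k\}$ for some sequence
$$x_l=(I+t_lH_l)^{-1}\xi_l,\qquad t_l\ge0,\quad H_l\in\{F,G\},\quad \xi_l\in\operatorname{span}\{c,x_1,\dots,x_{l-1}\}.\tag{6}$$
Let $\Delta$ be the distance from $x^\star:=(I+F+G)^{-1}c$ to the set of $k$-reachable vectors.

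The reduction uses Nemirovsky's resisting rotation argument [15]. It also uses the principle, familiar from performance estimation [19], that a finite run depends only on finitely many interpolation data.

**Proposition 3.1.** Suppose that $\|G\|\|c\|\le1$, and that $F$ and $G$ have orthonormal eigenbases $(f_i)$ and $(g_i)$ such that
$$\theta_F\big(\operatorname{span}\{f_i\}_{i\in I_1},\operatorname{span}\{g_i\}_{i\in I_2}\big)>\theta\quad\text{for all index sets }I_1,I_2.\tag{7}$$
Let $n\ge N+k+3$ and $R\in[1,\infty[$. Then every deterministic method with $k$ projections in $\mathbb R^n$ has error at least $\Delta$ on some instance in $\mathcal P(\theta,R)$. For bounded linear methods, the same holds with $R=\infty$.

*Proof.* **Step 1: two paraboloids.** Write points of $\mathbb R^n$ as $(x,r,s,\omega)\in\mathbb R^N\times\mathbb R\times\mathbb R\times\mathbb R^{n-N-2}$. For a large $D>0$, specified in Step 4, let
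$$f(x):=\frac{\langle x,Fx\rangle}{2D},\quad g(x):=\frac{\langle x,Gx\rangle}{2D},\quad A_0:=\{f(x)\le r\},\quad B_0:=\{g(x)\le s\}.$$
At $p:=(x^\star,f(x^\star),g(x^\star),0)$ we have the normal vectors
$$\nu^\star:=(Fx^\star,-D,0,0)\in N_{A_0}(p),\qquad y^\star:=(Gx^\star,0,-D,0)\in N_{B_0}(p).$$
Set $z:=p+\nu^\star+y^\star$ and $y^0:=(0,0,-D,0)$. The $x$-parts of $z$ and $y^0$ are $c$ and $0$, and $\|y^0-y^\star\|\le\|G\|\|c\|\le1$.

If $q$ has $x$-part $\xi$ and $P_{A_0}(q)$ has $x$-part $x$, then $q-P_{A_0}(q)=t(Fx,-D,0,0)$ for some $t\ge0$. Hence $x=(I+tF)^{-1}\xi$, and the $\omega$-part is unchanged. The same holds for $B_0$ and $G$.

**Step 2: a rotation.** Denote the queries by $q_1,\dots,q_k$, the answers by $a_1,\dots,a_k$, and the output by $q_{k+1}$. We construct orthogonal matrices $O_0=I,O_1,\dots,O_{k+1}$ that fix $z$ and $y^0$.

Suppose that the first $l-1$ answers are correct for the pair $(O_{l-1}A_0,O_{l-1}B_0)$, and put
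$$L_l:=\operatorname{span}\{z,y^0,q_i,a_i:i<l\}.$$
Suppose also that the vectors in $O_{l-1}^{-1}L_l$ use only the first $l-1$ coordinates of $\omega$. The $l$th coordinate vector of the $\omega$-block is then orthogonal to $O_{l-1}^{-1}L_l$. We can therefore choose $O_l$ so that $O_l^{-1}=O_{l-1}^{-1}$ on $L_l$ and $O_l^{-1}P_{L_l^\perp}(q_l)$ is a multiple of that vector. The earlier answers remain correct. If $l\le k$, we answer $q_l$ using $(O_lA_0,O_lB_0)$, and Step 1 shows that the induction continues.

Let $O:=O_{k+1}$, and let $\xi_l$ and $x_l$ be the $x$-parts of $O^{-1}q_l$ and $O^{-1}a_l$. By construction, $\xi_l$ is a combination of $c$ and the earlier $\xi_i,x_i$. Thus (6) holds and $\xi_{k+1}$ is $k$-reachable. Consequently,
$$\|q_{k+1}-Op\|\ge\Delta.$$
For a bounded linear method this conclusion already holds with $O=I$, and we take $O=I$ in that case.

**Step 3: two polyhedra.** Let $Z:=\{0,x^\star,x_1,\dots,x_k\}$. Write $f(x)=\sum_i\varphi_i(\langle f_i,x\rangle)$, with convex quadratics $\varphi_i$ having minimum value zero at the origin. Replace each $\varphi_i$ by the maximum of its tangent lines at the points $\langle f_i,\zeta\rangle$, $\zeta\in Z$. The resulting polyhedral function $\tilde f$ satisfies
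$$0\le\tilde f\le f,\qquad \tilde f(\zeta)=f(\zeta),\qquad\nabla f(\zeta)\in\partial\tilde f(\zeta)\quad(\zeta\in Z).$$
Define $\tilde g$ likewise in the basis $(g_i)$, and let
$$A:=\{\tilde f(x)\le r\},\qquad B:=\{\tilde g(x)\le s\}.$$
Then $A_0\subseteq A$, and $N_{A_0}\subseteq N_A$ at every point of $A_0$ whose $x$-part lies in $Z$. The same is true for $B_0$ and $B$. Hence the method receives the same answers on $(OA,OB,z,y^0)$ and gives the same output. This instance has solution $Op$ and multiplier $Oy^\star$, so it satisfies condition (a).

**Step 4: the angles.** Since $O$ is orthogonal, it suffices to check condition (b) for $A$ and $B$. These sets have full dimension, so only proper faces need attention.

A proper face of $A$ is exposed by a vector $(\alpha,-1,0,0)$. It is described by $r=\tilde f(x)$ and $x\in\operatorname{argmin}(\tilde f-\langle\alpha,\cdot\rangle)$. By separability, this set of minimizers is a product of points and intervals in the basis $(f_i)$. The subspaces parallel to proper faces of $A$ and $B$ therefore have the form
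$$U=\{x\in X_1,\ r=\langle\alpha,x\rangle\},\qquad V=\{x\in X_2,\ s=\langle\beta,x\rangle\},$$
with $X_1,X_2$ as in (7). Here $\alpha$ and $\beta$ are subgradients of $\tilde f$ and $\tilde g$ at the $x$-part of every point of the respective face.

Let $\theta'>\theta$ be the least angle in (7), and fix $\eta>0$ with $(1+2\eta)^2\sin\theta\le\sin\theta'$. Suppose that $\|\alpha\|,\|\beta\|\le\eta$. The shear
$$\Psi(x,r,s,\omega):=(x,\ r-\langle\alpha,x\rangle,\ s-\langle\beta,x\rangle,\ \omega)$$
and its inverse have norm at most $1+2\eta$. By (3), the subspaces $\Psi U=\{x\in X_1,r=0\}$ and $\Psi V=\{x\in X_2,s=0\}$ have angle at least $\theta'$. Thus, for $u\in U$,
$$d(u,U\cap V)\le\frac{\|\Psi^{-1}\|\|\Psi\|}{\sin\theta'}\,d(u,V)\le\kappa\,d(u,V),$$
and $\theta_F(U,V)\ge\theta$.

It remains to ensure that $\|\alpha\|,\|\beta\|\le\eta$ by a choice of $D$ made before the run. If the face of $A$ is within distance $R$ of $p$, then $\alpha\in\partial\tilde f(x)$ for some $x$ with $\|x\|\le R+\|x^\star\|$. For $\alpha\neq0$, this gives
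$$\|\alpha\|\le\tilde f\big(x+\alpha/\|\alpha\|\big)-\tilde f(x)\le\frac{\|F\|(R+\|x^\star\|+1)^2}{2D}.$$
The analogous bound holds for $\beta$, so any sufficiently large $D$ works.

For a bounded linear method with coefficient bound $M$, we have
$$\|x_l\|\le\|\xi_l\|\le M\Big(\|c\|+\sum_{i<l}\|x_i\|\Big),$$
so $Z$ is bounded independently of $D$. Every subgradient of $\tilde f$ has norm at most $D^{-1}\|F\|\sum_{\zeta\in Z}\|\zeta\|$, and similarly for $\tilde g$. For large $D$, all pairs of faces therefore have angle at least $\theta$. ∎

*Proof of Theorem 3.1.* In each of two cases we exhibit $F$, $G$ and $c$ as in Proposition 3.1, with $N=O(k^6)$ and with $\Delta$ bounded below by (5).

**Case 1: $\kappa\le20$.** Let $u_i:=e^{i/\sqrt k}$ for $0\le i\le k+1$, and identify $\mathbb R^N$ with the square matrices of order $k+2$. Let $F$ and $G$ multiply the $(i,j)$ entry by $u_i-\frac12$ and $u_j-\frac12$, respectively. Let all entries of $c$ equal $\gamma:=1/((k+2)u_{k+1})$. Then $\|G\|\|c\|\le1$. In the common coordinate basis, all angles in (7) equal $\frac\pi2$. Moreover, $x^\star=\gamma\mathcal C$, where
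$$\mathcal C:=\Big(\frac1{u_i+u_j}\Big)_{i,j}$$
is a positive definite Cauchy matrix.

Given a sequence (6), put $Q(u):=\prod_{l:H_l=F}(1+t_l(u-\frac12))$. By induction, each column of a matrix in $\operatorname{span}\{c,x_1,\dots,x_k\}$ has the form $(W(u_i)/Q(u_i))_i$ for a polynomial $W$ of degree at most $k$. Every $k$-reachable matrix is thus singular, and
$$\Delta\ge\gamma\lambda_{\min}(\mathcal C)\ge\gamma/\operatorname{tr}\mathcal C^{-1}.$$
Cauchy's determinant formula and $\int_0^\infty\log\coth(x/2)\,dx=\pi^2/4$ give
$$(\mathcal C^{-1})_{ii}=2u_i\prod_{l\ne i}\Big(\frac{u_i+u_l}{u_i-u_l}\Big)^2\le2u_i\prod_{j\ge1}\coth^4\frac j{2\sqrt k}\le2u_ie^{\pi^2\sqrt k}.$$
Therefore
$$\Delta\ge\frac{e^{-\pi^2\sqrt k}}{2(k+2)^2u_{k+1}^2}=e^{-O(\sqrt k)},$$
which proves (5) for $\kappa\le20$.

**Case 2: $\kappa>20$.** Let $\mu:=4/\kappa^2<\frac1{100}$. For $u\ge0$, define
$$K(u):=\begin{pmatrix}1+u&b(u)\\ b(u)&\mu+u\end{pmatrix},\qquad b(u):=\sqrt{u(1+\mu+u)}.$$
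Direct computation gives $\det K(u)=\mu$, so $K(u)$ is positive definite. It also gives
$$\det(K(u)+K(0))=4\mu+(1+\mu)u=:\ell(u),\tag{8}$$
$$\det(I+\tau K(u))=(1+\tau)(1+\mu\tau)(1+\sigma(\tau)u),\qquad\sigma(\tau):=\frac{2\tau}{(1+\tau)(1+\mu\tau)}.\tag{9}$$

Let $m:=\lceil\sqrt{k/(\kappa\log\kappa)}\,\rceil\le k$, and let $\mathcal U$ be the grid of Lemma 2.1, so that $|\mathcal U|\le17m^2(k+1)^3$. Take one copy of $\mathbb R^2$ for each $(j,u)\in\{1,\dots,m\}\times\mathcal U$. On this block set
$$F:=\mu^{-j}K(u),\qquad G:=\mu^{-j}K(0)-I,\qquad c:=\begin{pmatrix}\gamma\\0\end{pmatrix},\qquad\gamma:=\frac{\mu^m}{\sqrt{m|\mathcal U|}}.$$
The direct sums $F$ and $G$ are positive semidefinite, and $\|G\|\|c\|\le1$.

The matrix $G$ is diagonal. The eigenbasis of $K(u)$ is rotated from the coordinate basis by an angle $\phi\in\,]0,\frac\pi4[$ with $\tan2\phi=2b(u)/(1-\mu)\ge2\sqrt\mu$. Hence
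$$\sin\phi\ge\tfrac12\sin2\phi\ge\sqrt{\mu/(1+4\mu)}>\tfrac12\sqrt\mu=\sin\theta.$$
Within a block, the possible angles in (7) are $\phi$, $\frac\pi2-\phi$ and $\frac\pi2$. By (3), a lower bound on the angles passes to orthogonal direct sums, so (7) holds.

Now fix a sequence (6) and a vector $x$ in the corresponding span. Put $\sigma_{lj}:=\sigma(t_l\mu^{-j})$ if $H_l=F$, and $\sigma_{lj}:=0$ otherwise. We claim that, for each $j$, the $(j,u)$ blocks of a vector in $\operatorname{span}\{c,x_1,\dots,x_i\}$ have the form
$$\frac1{\prod_{l\le i}(1+\sigma_{lj}u)}\begin{pmatrix}W(u)\\ b(u)\widetilde W(u)\end{pmatrix},\qquad\deg W\le i,\quad\deg\widetilde W\le i-1.\tag{10}$$
These linear spaces increase with $i$. The one with $i=0$, where $\widetilde W=0$, contains $c$. Resolvents of $G$ preserve them, being diagonal and independent of $u$. Finally, the adjugate of $I+\tau K(u)$ replaces $W$ and $\widetilde W$ by
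$$(1+\tau(\mu+u))W-\tau b^2\widetilde W\qquad\text{and}\qquad-\tau W+(1+\tau(1+u))\widetilde W,$$
which have degrees at most $i+1$ and $i$. Together with (9), this proves the claim.

Next we select a scale $j$ at which the queries make little progress. We have $\sigma(\tau)\le2\min\{\tau,1,1/(\mu\tau)\}$, and at most one of the numbers $t_l\mu^{-j}$, $1\le j\le m$, lies in $[1,1/\mu[$. Summing a geometric series on each side of this interval yields
$$\sum_{j=1}^m\sqrt{\sigma_{lj}}\le\sqrt2\Big(1+\frac2{1-\sqrt\mu}\Big)\le5\quad\text{for every }l.$$
Hence some $j$ satisfies $\sum_{l=1}^k\sqrt{\sigma_{lj}}\le5k/m$. Fix this $j$.

By (8) and (10), the first coordinate of $x^\star-x$ in block $(j,u)$ equals
$$\frac{\gamma\mu^j\,h(u)}{\ell(u)},\qquad h(u):=2\mu+u-\frac{\ell(u)W(u)}{\prod_{l\le k}(1+\sigma_{lj}u)},$$
for a polynomial $W$ of degree at most $k$. At the zero $u_0=-4\mu/(1+\mu)$ of $\ell$, whatever $W$ is,
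$$|h(u_0)|=\frac{2\mu(1-\mu)}{1+\mu}\ge\mu.$$
Lemma 2.1 gives $\max_{\mathcal U}|h|\ge\frac\mu4\exp(-49\sqrt\mu\,k/m)$. Since $\ell\le2m^2$ on $\mathcal U$, we conclude that
$$\Delta\ge\frac{\mu^{2m+1}\exp(-49\sqrt\mu\,k/m)}{33\,m^{7/2}(k+1)^{3/2}}.$$
Put $\Lambda:=\sqrt{k\log\kappa/\kappa}$. By the choice of $m$,
$$(2m+1)\log(1/\mu)\le4\Lambda+6\log\kappa\qquad\text{and}\qquad49\sqrt\mu\,k/m\le98\Lambda.$$
As $m\le k\le\kappa\Lambda^2$, the logarithm of the denominator is $O(\Lambda+\log\kappa)$. This proves (5). ∎

**Remark 3.1.** The geometric nodes and the product estimate in Case 1 go back to Newman [16]. The link between singular values of Cauchy matrices and rational approximation is also classical; see [4]. Case 2 uses noncommuting blocks so that the cost of a small angle multiplies the cost of many scales.

**Remark 3.2.** The hard instance depends on $k$ and on the method, and its point $z$ is far from $p$. Theorem 3.1 concerns bounds that are uniform over the class. It is compatible with eventual linear convergence on each fixed instance.

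## 4 A method with a root-exponential rate

**Theorem 4.1.** There is a bounded linear method that, for every integer $\nu\ge1$ and every instance in $\mathcal P(\theta,1)$ of any dimension, reaches error at most $2^{-\nu}$ with at most $143\,\kappa\nu^2$ projections.

The method stores exact solutions of perturbed problems. For $v\in A-B$ and $w\in\mathbb R^n$, define
$$a(v,w):=P_{A\cap(B+v)}(z+w),$$
and, writing $a=a(v,w)$,
$$Y(v,w):=\{y\in N_B(a-v):z+w-a-y\in N_A(a)\}.$$
Thus $a(0,0)=p$, and $Y(0,0)$ is the set of multipliers. We shall see that the angles control the dependence of $a$ on $v$ and that of $Y$ on $w$. The set $Y$ may still jump as $v$ varies, and the method is designed to avoid any need to control this.

**Lemma 4.1.** Let $A',B'$ be polyhedra, $x\in\mathbb R^n$ and $v_0,v_1\in A'-B'$. For $s\in[0,1]$, put $v_s:=(1-s)v_0+sv_1$ and $a_s:=P_{A'\cap(B'+v_s)}(x)$. Then $s\mapsto a_s$ is continuous. If, for all $s$, the smallest faces of $A'$ and $B'$ containing $a_s$ and $a_s-v_s$ have angle at least $\theta$, then $\|a_1-a_0\|\le\kappa\|v_1-v_0\|$.

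*Proof.* For faces $\Phi$ of $A'$ and $\Gamma$ of $B'$, consider the pairs $(s,a)$ with
$$s\in[0,1],\qquad a\in\Phi,\qquad a-v_s\in\Gamma,\qquad x-a\in N_\Phi+N_\Gamma.$$
They form a polyhedron contained in the graph of $s\mapsto a_s$. If nonempty, it is therefore the graph of an affine map on a closed interval. By Fact 2.2, each $(s,a_s)$ belongs to the piece given by the smallest faces. There are finitely many pieces, which proves continuity.

Let $U,V$ be parallel to $\Phi,\Gamma$. On their piece, $u:=a_s-a_{s'}$ lies in $U\cap(U\cap V)^\perp$, and $u-(v_s-v_{s'})\in V$. If the angle is at least $\theta$, then (3) gives $\|u\|\le\kappa\|v_s-v_{s'}\|$. By hypothesis, such pieces cover $[0,1]$, and summing finishes the proof. ∎

Let $\delta:=1/(4\kappa)$ and $\Omega:=\{(v,w):v\in A-B,\ \|v\|\le\delta,\ \|w\|\le\delta\}$.

**Lemma 4.2.** For an instance in $\mathcal P(\theta,1)$ and $(v,w),(v',w')\in\Omega$,
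$$\|a(v,w)-a(v',w')\|\le\kappa\|v-v'\|+\|w-w'\|,\tag{11}$$
$$d(y,Y(v,w'))\le\kappa\|w-w'\|\quad\text{for all }y\in Y(v,w).\tag{12}$$

*Proof.* We first show that $a(v,w)$ and $a(v,w)-v$ lie in the unit ball around $p$. The paths $a(sv,w)$ and $a(sv,w)-sv$ are continuous and start within $\delta$ of $p$. If one of them reached the unit sphere, then at the first such time Lemma 4.1 would bound both distances by $(\kappa+2)\delta\le\frac34$, a contradiction. Now (11) follows from Lemma 4.1, the convexity of $\Omega$ and the nonexpansiveness of projectors.

For (12), put
$$w_s:=(1-s)w+sw',\qquad a_s:=a(v,w_s),\qquad n_s:=z+w_s-a_s.$$
Since $I-P_{A\cap(B+v)}$ is nonexpansive, $\|n_s-n_{s'}\|\le\|w_s-w_{s'}\|$. Fix $s_0\in[0,1]$, and let $K_A:=N_A(a_{s_0})$ and $K_B:=N_B(a_{s_0}-v)$. We claim that, for $s$ near $s_0$,
$$Y(v,w_s)=K_B\cap(n_s-K_A).$$
The inclusion $\subseteq$ follows from Fact 2.2(4). As $Y(v,w_s)\ne\emptyset$, the vector $n_s$ is then normal to $A\cap(B+v)$ at both $a_s$ and $a_{s_0}$, so $\langle n_s,a_s-a_{s_0}\rangle=0$. If $y$ belongs to the right-hand side, the numbers $\langle y,a_s-a_{s_0}\rangle$ and $\langle n_s-y,a_s-a_{s_0}\rangle$ are nonpositive and sum to zero. Both vanish, whence $y\in N_B(a_s-v)$ and $n_s-y\in N_A(a_s)$. This proves the claim.

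By Facts 2.1 and 2.2, every face of $K_B$ has angle at least $\theta$ with every face of $-K_A$. For $s,s'$ near $s_0$ and $y\in Y(v,w_s)$, apply Lemma 4.1 to these cones, with $x=y$ and the shifts $n_s,n_{s'}$. It gives $d(y,Y(v,w_{s'}))\le\kappa\|w_s-w_{s'}\|$. By compactness, we may chain these inequalities along a sufficiently fine partition of $[0,1]$, which yields (12). ∎

A *record* is a quadruple $(a,y,v,w)$ with $v\in A-B$, $a=a(v,w)$ and $y\in Y(v,w)$. Records are produced by an anchored Peaceman–Rachford iteration. Let $L:=\lceil70\kappa\rceil$.

**Lemma 4.3.** Given $t>0$, $v\in A-B$ and $w,\bar a,\bar y\in\mathbb R^n$, a procedure $\mathcal S_t(\bar a,\bar y,v,w)$ with fixed linear coefficients and $2L$ projections returns a record $(a,y,v+\rho,w+\rho/t)$ with
$$\|\rho\|\le\frac{\|\bar a-a(v,w)\|+t\,d(\bar y,Y(v,w))}{L}.$$

*Proof.* For $x\in\mathbb R^n$, define
$$a:=P_A\Big(\frac{x+t(z+w)}{1+t}\Big),\qquad b:=P_B(2a-x-v),$$
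$$y:=\frac{2a-x-v-b}t,\qquad\rho:=a-b-v,\qquad Tx:=x-2\rho.$$
The map $T$ is the composition of the reflected resolvents of $t(N_A+I-z-w)$ and $N_{B+v}$, so it is nonexpansive. Substitution shows that it fixes $a(v,w)-ty'$ for every $y'\in Y(v,w)$.

For any $x$, we have $y\in N_B(b)$ and $z+w-a+(x-a)/t\in N_A(a)$. Since $x-a=\rho-ty$ and $a-b=v+\rho$, the quadruple $(a,y,v+\rho,w+\rho/t)$ is a record.

Starting from $x^0:=\bar a-t\bar y$, run the Halpern iteration
$$x^{i+1}:=\frac{x^0+(i+1)Tx^i}{i+2}.$$
Lieder [13] proved that, for a nonexpansive map $T$ on a Hilbert space, these iterates satisfy $\|x^i-Tx^i\|\le2\|x^0-x^*\|/(i+1)$ for every fixed point $x^*$. The record associated with $x^{L-1}$ thus has the required property. ∎

*Proof of Theorem 4.1.* We use geometrically spaced step sizes $t_j:=64^{-j}$, as in classical alternating direction methods [20]. At stage $i$, the method holds one record $(a_j,y_j,v_j,w_j)$ for each level $0\le j\le\lfloor i/3\rfloor$. The single record of stage $0$ is $\mathcal S_1(P_A(z-y^0),y^0,0,0)$.

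Level $j$ of stage $i+1$ is $\mathcal S_{t_j}(\bar a,\bar y,v,w)$, with arguments taken from the neighbouring levels of stage $i$:
$$(\bar a,w):=\begin{cases}(a_{j-1},w_{j-1}),&j\ge1,\\(a_0,0),&j=0,\end{cases}\qquad(\bar y,v):=\begin{cases}(y_{j+1},v_{j+1}),&j<\lfloor i/3\rfloor,\\(y^0,0),&\text{otherwise.}\end{cases}$$

We prove by induction that the records of stage $i$ satisfy
$$\max\{\|v_j\|,t_j\|w_j\|\}\le\delta\,2^{-i}8^{-j}.\tag{13}$$
For $i=0$, Lemma 4.3 and (4) give $\|\rho\|\le2/L\le\delta$.

Assume (13) at stage $i$. Since $3j\le i$ for its records, all pairs $(v_j,w_j)$ lie in $\Omega$. So do all pairs $(v,w)$ used at stage $i+1$. Fix a level $j$ of that stage, and put $e:=\delta2^{-i}8^{-j}$. By (13),
$$\|v\|\le e/8\qquad\text{and}\qquad t_j\|w\|\le e/8.$$

By (11), the distance $\|\bar a-a(v,w)\|$ is at most $\kappa(8e+e/8)$ if $j\ge1$, and at most $\kappa(e+e/8)+e$ if $j=0$. In both cases it is at most $9\kappa e$.

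If $j<\lfloor i/3\rfloor$, then (12) gives
$$t_j\,d(\bar y,Y(v,w))\le\kappa t_j(\|w_{j+1}\|+\|w\|)\le9\kappa e.$$
Otherwise $3j\ge i-2$, so $t_j\le4\cdot2^{-i}8^{-j}=16\kappa e$. Condition (a) and (12) then give
$$t_j\,d(y^0,Y(0,w))\le t_j(1+\kappa\|w\|)\le17\kappa e.$$
In either case, Lemma 4.3 yields $\|\rho\|\le26\kappa e/L\le3e/8$. The new record therefore satisfies
$$\max\{\|v+\rho\|,\|t_jw+\rho\|\}\le e/2,$$
which is (13) at stage $i+1$.

Output the point $a_0$ of stage $\nu-1$. By (11) and (13), its error is at most $(\kappa+1)\delta\,2^{1-\nu}\le2^{-\nu}$. At most $\nu^2$ records have been computed, with at most $1+2L\nu^2\le143\kappa\nu^2$ projections. All coefficients are fixed in advance, so the method is bounded linear. ∎

Let $\mathcal N(\theta,R,\varepsilon)$ be the least $k\ge1$ such that, in every dimension, some deterministic method with $k$ projections has error at most $\varepsilon$ throughout $\mathcal P(\theta,R)$.

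**Corollary 4.1.** Let $C$ be the constant of Theorem 3.1. For $R\in[1,\infty[$ and $0<\varepsilon\le(2\kappa)^{-2C}$,
$$\frac{\kappa\log^2(1/\varepsilon)}{4C^2\log(2\kappa)}\le\mathcal N(\theta,R,\varepsilon)\le143\,\kappa\lceil\log_2(1/\varepsilon)\rceil^2.$$
The same inequalities hold for $R=\infty$ if only bounded linear methods are admitted.

*Proof.* If (5) is at most $\varepsilon$, then $\frac12\log(1/\varepsilon)\le C\sqrt{k\log(2\kappa)/\kappa}$, which is the lower bound. The upper bound follows from Theorem 4.1, because $\mathcal P(\theta,R)\subseteq\mathcal P(\theta,1)$. ∎

## 5 Comparison with feasibility methods

For subspaces, [2, Theorem 4.1] shows that AAMR and generalized alternating projections have the same shadow sequence when their parameters and starting points are matched. Finding the nearest point by the first method is then as fast as finding a common point by the second. For polyhedra, the two problems have different complexities.

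**Proposition 5.1.** For an instance in $\mathcal P(\theta,R)$ with $R\ge\kappa+3$, the point obtained by $k$ alternating projections from $P_A(z-y^0)$, beginning with $P_B$, is within distance $\cos^k\theta$ of $A\cap B$.

This is a local version of the estimate in [17].

*Proof.* By (4), all iterates lie within distance $1$ of $p$. Let $a\in A$ be an iterate. Apply Lemma 4.1 with $x=a$, $v_0=a-P_B(a)$ and $v_1=0$. Since $\|v_0\|\le1$, the first-exit argument of Lemma 4.2 keeps both paths within distance $\kappa+2<R$ of $p$. Hence $d(a,A\cap B)\le\kappa\,d(a,B)$, and
$$d(P_B(a),A\cap B)^2\le d(a,A\cap B)^2-d(a,B)^2\le\cos^2\theta\;d(a,A\cap B)^2.$$
The same argument applies with $A$ and $B$ interchanged. ∎

For fixed $\theta$ and $\kappa+3\le R<\infty$, a point within $\varepsilon$ of the intersection thus costs $O(\log(1/\varepsilon))$ projections. A point within $\varepsilon$ of the nearest point costs $\Theta(\log^2(1/\varepsilon))$ projections in the deterministic, dimension-free model. Table 1 summarizes the bounds.

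| Sets | Problem | Method | Behaviour |
|---|---|---|---|
| Subspaces with angle $\theta$ | Nearest point | AAMR [2] | Linear, with any rate above $\frac{1-\sin\theta}{1+\sin\theta}$ per iteration |
| $\mathcal P(\theta,R)$, $R\ge\kappa+3$ | Feasibility | Alternating projections | Distance at most $\cos^{k-1}\theta$ |
| $\mathcal P(\theta,R)$, $R\ge1$ | Nearest point | Theorem 4.1 | Error at most $2^{1-\sqrt{k/(143\kappa)}}$ |
| $\mathcal P(\theta,R)$, $R<\infty$ | Nearest point | Any deterministic method | Worst-case error at least (5) |
| $\mathcal P(\theta,\infty)$ | Nearest point | Any bounded linear method | Worst-case error at least (5) |

*Table 1. Bounds after $k$ projections in total. The lower bounds require dimension at least $Ck^6$.*

## 6 Conclusions

Under a local angle condition, the Friedrichs angles between faces still control the cost of best approximation for two polyhedra, independently of the dimension and of the number of faces. The factor $1/\sin\theta$ that AAMR achieves for subspaces survives, up to a logarithm. The uniform linear rate does not: for deterministic methods it must be replaced by a root-exponential rate, however close $\theta$ is to $\pi/2$.

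Three questions remain open. The bounds in Corollary 4.1 differ by a factor of order $\log(2\kappa)$. For $R=\infty$, the lower bound is proved only for bounded linear methods, because distant queries can create steep faces in our construction. Finally, the polyhedra are chosen after the run, so the proof does not cover randomized methods.
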